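# Heterogeneous Confounding Identifies the Treatment Effect: Minimax Estimation without Approximation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden confounders bias the estimation of treatment effects, and they may also interact with the treatment. Jiang and Ning (2022) studied this problem in the model $Y=A^\top X+B^\top Z+\sum_{j=1}^pC_j^\top X_jZ+E$, with $m$ responses, $p$ observed covariates and $K$ hidden variables. Their estimator of $A$ has squared error per response of order $1/n+K\eta/m$, where $\eta$ measures the overlap between $A$ and the hidden loadings. The second term does not decrease with $n$. We show that it can be removed, because the interactions identify $A$ exactly. A new spectral estimator attains the rate $1/n$ for every $A$, for fixed or growing $m$, and with no model for $Z$ given $X$. We determine the minimax rate when the hidden variables are weak or numerous. We also give conditions under which the estimator is equivalent to least squares with $Z$ observed. The rate extends to unknown noise covariance if $p\ge2$ or $K=1$. In the remaining case an additional term is unavoidable.

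## 1 Introduction

Regression estimates of a treatment effect are in general inconsistent when a confounder is unobserved. If many responses are recorded, their common variation reveals the directions in which the confounder acts. This does not suffice, since the treatment may act in the same directions.

Surrogate variable analysis (Leek and Storey, 2007) and its successors resolve the ambiguity by restricting the effects. Gagnon-Bartsch and Speed (2012) use negative controls, while Wang et al. (2017) and McKennan and Nicolae (2019) use sparsity. Bing, Ning and Xu (2022) project the hidden directions away. That approach has since been extended to inference (Bing, Cheng, Feng and Ning, 2022) and to generalized linear models (Du et al., 2023; Lee and Ning, 2025). In these papers the hidden variables enter additively. The projection methods recover the effect only if its component along the hidden directions is negligible.

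We study the model of Jiang and Ning (2022),
$$Y=A^\top X+B^\top Z+\sum_{j=1}^pC_j^\top X_jZ+E.\tag{1}$$
Here $Y\in\mathbb R^m$ and $X\in\mathbb R^p$ are observed, and $Z\in\mathbb R^K$ is hidden. The noise $E$ is centered, independent of $(X,Z)$, and has covariance $\Sigma_E$. Let $D$ be the matrix obtained by stacking $B,C_1,\dots,C_p$. Suppose that $\Sigma_E=\sigma^2I$, that $\operatorname{Cov}(Z\mid X)$ is constant, and that the eigenvalues of $DD^\top$ are of order $m$. Jiang and Ning prove that their estimator $\hat\Theta$, computed from $n$ i.i.d. observations, satisfies
$$\frac1m\|\hat\Theta-A\|_F^2=O_p\Big(\frac1n+\frac Km\eta\Big),\qquad \eta=\frac{\|DA^\top\|_F^2}{Km}.\tag{2}$$
To our knowledge this is still the best guarantee for (1). The second term is a real bias, since $\hat\Theta$ discards the part of $A$ in the row space of $D$. In their simulation design, for example, the entries of $A$ and $D$ have means $0.5$ and $0.1$. Then $\eta\asymp m$ and the bound does not tend to zero.

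We construct an estimator that satisfies (2) with the second term deleted, with no restriction on $A$. The conditional mean and covariance of $Z$ may depend on $X$ in an unknown way. Under sub-Gaussian tails, suppose the eigenvalues of $DD^\top$ lie in $[\lambda,\kappa\lambda]$ and $\lambda$ exceeds the usual threshold for principal components. The error is then of order
$$\frac{\sigma^2}{n}\Big(1+\frac{\sigma^2}{\lambda}\Big)\Big(1+\frac{\kappa K}{m}\Big),$$
and we prove a matching lower bound for $K\ge2$.

The general idea that heterogeneity can identify an effect is not new. Rigobon (2003) and Lewbel (2012) use heteroscedasticity. Schur et al. (2026) use confounder loadings that change across observed environments, for a scalar outcome. Loadings that are affine in covariates appear, without confounding, in Hoff and Niu (2012). Our eigenproblem is in the spirit of the shift-invariance method of Roy and Kailath (1989). Its noise correction follows the errors-in-variables literature (Fuller, 1987), and we cross-fit as in Chernozhukov et al. (2018).

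Section 2 derives the estimator. Section 3 gives its rate, its limiting distribution and the lower bounds. Section 4 treats unknown noise covariance. The paper is theoretical, and the proofs are in the appendix.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $(a;b)$ for vertical stacking and $e_\ell$ for a coordinate vector. A matrix is $O(t)$ if its norm is at most $Ct$. A random vector $\xi$ is $L$-sub-Gaussian if $\|u^\top\xi\|_{\psi_2}\le L$ for all unit $u$. The dimension $p$ and the law of $X$ are fixed. Positive constants $c,C$ may depend on them, on the constant $L$ below, and on a failure probability $\alpha$, but on nothing else.

## 2 Debiased Estimator via a Generalized Eigenproblem

In this section $\Sigma_E=\sigma^2I_m$ with $\sigma$ unknown. Put $r=(p+1)K$, $s=p+r$ and
$$\tilde X=(1;X),\qquad F=\tilde X\otimes Z\in\mathbb R^r,\qquad G=(X;F)\in\mathbb R^s .$$
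Then (1) reads $Y=A^\top X+D^\top F+E$. If $F$ were an unrestricted factor, we could add a linear function of $X$ to it and compensate by changing $A$. The Kronecker structure prevents this. For instance, if $Y_1=a_1X+Z+E_1$ and $Y_2=a_2X+XZ+E_2$, then
$$Y_2-XY_1=a_2X-a_1X^2+(E_2-XE_1).$$
This identifies $a_1$ and $a_2$ as soon as $X$ takes three values.

The first task is to find such relations when $D$ is unknown. Let
$$\Pi=I_{p+1}-\tilde X\tilde X^\top/|\tilde X|^2 .$$
We identify a matrix $v\in\mathbb R^{(p+1)\times s}$ with the vector of its stacked rows. Then $|\Pi vG|^2$ is the quadratic form of $\Pi\otimes GG^\top$ at $v$. Let $v^{(k)}$ be the selection matrix with $v^{(k)}G=Z_k\tilde X$. Let $V_*$ have columns $v^{(1)},\dots,v^{(K)}$, and let $\mathcal V$ be their span.

Clearly $\Pi vG=0$ for $v\in\mathcal V$. Lemma 1 shows that $\mathcal V$ is the whole kernel of $\mathbb E[\Pi\otimes GG^\top]$. Principal components give a noisy version of $G$ in an unknown basis. Computing the kernel in that basis therefore recovers $F$, up to noise and a change of basis of $Z$.

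The second task is to regress on this noisy version of $F$ without attenuation bias. With $\bar\Pi$ the sample mean of $\Pi$, define
$$q=I_{p+1}-\bar\Pi^{-1}\Pi .$$
Since $q\tilde X=\tilde X$, multiplication by $q\otimes I_K$ leaves $F$ unchanged. Since $q$ has sample mean zero, it cancels every noise covariance. It thus provides an instrument.

**Algorithm 1 (homoscedastic noise).** The inputs are the data and $K$. Take $n$ even and split the sample into halves. Write $\hat{\mathbb E}$ for the average over the second half, and $\bar\Pi=\hat{\mathbb E}\Pi$.

1. On the first half, regress $Y$ on $X$ by least squares. Let $\hat U\in\mathbb R^{m\times r}$ hold the top $r$ eigenvectors of the second moment matrix of the residuals. On the second half, set $T=(X;\hat U^\top Y)$.
2. For symmetric $N\in\mathbb R^{r\times r}$, put $\bar N=\operatorname{diag}(0_{p\times p},N)$ and
$$Q(N)=\hat{\mathbb E}[\Pi\otimes(TT^\top-\bar N)],\qquad S(N)=I_{p+1}\otimes\hat{\mathbb E}[TT^\top-\bar N].$$
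Set $\hat\sigma^2=\max\{t:Q(tI_r)\succeq0\}$ and $N=\hat\sigma^2I_r$.
3. Let $V=(V_0;\dots;V_p)$, with $V_j\in\mathbb R^{s\times K}$, hold the eigenvectors for the $K$ smallest eigenvalues $\theta$ of $Q(N)v=\theta S(N)v$. Set $\hat W=(V_0^\top;\dots;V_p^\top)$ and $\hat F=\hat WT$.
4. Set $\hat G=(X;\hat F)$, $\check G=(X;(q\otimes I_K)\hat F)$ and $\hat M=\hat{\mathbb E}[\check G\hat G^\top]$. Keep the first $p$ rows of $\hat\Gamma=\hat M^{-1}\hat{\mathbb E}[\check GY^\top]$.
5. Exchange the halves, repeat, and return the average $\hat A$ of the two estimates.

If a step is undefined, return zero.

## 3 Theoretical Results

The quantities $m,K,\sigma,A,D$ and the laws of $Z$ given $X$ and of $E$ may all vary with $n$.

**Assumption 1.** The support of $\tilde X$ is not contained in the union of two complementary nonzero subspaces of $\mathbb R^{p+1}$.

**Assumption 2.** We have $\operatorname{Cov}(Z\mid X)\succeq L^{-1}I_K$ almost surely, and $\mathbb E(u^\top G)^4\le L$ for all unit $u$. Moreover $\lambda I_r\preceq DD^\top\preceq\kappa\lambda I_r$ with $\lambda>0$.

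**Assumption 3.** One of the following holds.

(a) $K\le L$, $\kappa\le L$, $L^{-1}\le\lambda/(\sigma^2m)\le L$ and $\max_\ell\mathbb EE_\ell^4\le L\sigma^4$. In this case put $\delta=\sigma^2m/\sqrt n$ and $d=K^2$.

(b) $E/\sigma$ is $L$-sub-Gaussian. In this case put $\delta=\sigma^2(\sqrt{m/n}+m/n)$. Put $d=K$ if $G$ is also $L$-sub-Gaussian, and $d=K^2$ otherwise.

Assumption 1 holds if the monomials in $X$ of degree at most two are linearly independent, because a union of two proper subspaces lies in a quadric. The covariance regression of Jiang and Ning needs this independence, which excludes binary covariates. Assumption 1 allows them. For example, it covers a binary treatment together with one covariate that is nonconstant in each arm.

Assumption 1 is necessary for identification whenever $0$ is in the support of $X$. Suppose it fails for subspaces $\mathcal U_1$ and $\mathcal U_2$, with $(1;0)\in\mathcal U_2$. The projection onto $\mathcal U_1$ along $\mathcal U_2$ has the form $(0,b)$ with $b\ne0$, and $bX=1\{\tilde X\in\mathcal U_1\}\tilde X$. For any $z\ne0$, replace $Z$ by $Z-1\{\tilde X\in\mathcal U_1\}z$ and $A^\top$ by $A^\top+D^\top(b\otimes z)$. This leaves $Y$ unchanged. In particular, $A$ is not identified when $X$ is a single $\{0,1\}$ variable.

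Assumption 2 bounds moments but does not model $Z$ given $X$. It keeps the condition of Jiang and Ning that $D$ has full row rank. Assumption 3(a) corresponds to their setting. Indeed, their moment conditions give $\|D\|_F^2=O(m)$, which together with $\lambda\asymp m$ forces $K$ and $\kappa$ to be bounded. Assumption 3(b) allows weak, unbalanced and numerous hidden variables.

Define
$$\rho=\frac\delta\lambda+\Big(1+\frac{\sigma^2}\lambda\Big)\sqrt{\frac dn},\qquad \mathcal R=\frac{\sigma^2}n\Big(1+\frac{\sigma^2}\lambda\Big)\Big(1+\frac{\kappa d}m\Big).$$

**Theorem 1.** *Let Assumptions 1–3 hold with $\Sigma_E=\sigma^2I_m$. For each $\alpha\in(0,1)$ there are $c,C>0$ such that, if $\rho\le c$, then for every $A$, with probability at least $1-\alpha$,*
$$\frac1m\|\hat A-A\|_F^2\le C\mathcal R .$$
*In particular, under Assumption 3(a), $\frac1m\|\hat A-A\|_F^2=O_p(\sigma^2/n)$.*

The last statement follows because $\rho=O(n^{-1/2})$ in case (a). The bound (2) is parametric only if $m\gtrsim nK\eta$, whereas Theorem 1 applies even when $m=(p+1)K$ is fixed.

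In case (b) the rate is $\sigma^2/n$ whenever $\lambda\gtrsim\sigma^2$, $\lambda\gg\sigma^2m/n$, $d\ll n$ and $\kappa d\lesssim m$. When $m\ll n$ and $K$ is bounded, this includes a pervasive $B$ with interactions that affect only a bounded number of responses.

The next result concerns the leading constant. Let $\hat A^{\rm or}$ be the coefficient of $X$ in the infeasible least squares regression of $Y$ on $(X,Z,X_1Z,\dots,X_pZ)$. Let $\Sigma_G=\mathbb EGG^\top$, and let $\Omega$ be the upper left $p\times p$ block of $\Sigma_G^{-1}$.

**Theorem 2.** *Let Assumptions 1, 2 and 3(b) hold with $\Sigma_E=\sigma^2I_m$, $\rho\to0$ and $\sigma^2/\lambda\to0$.*

*(i) If $\kappa d/m\to0$, then $\frac1m\|\hat A-\hat A^{\rm or}\|_F^2=o_p(\sigma^2/n)$.*

*(ii) If $K$ is bounded and $|De_\ell|^2/\lambda\to0$, then*
$$\sqrt{n/\operatorname{Var}(E_\ell)}\;\Omega^{-1/2}(\hat A-A)e_\ell\ \Rightarrow\ N(0,I_p).$$

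Under these conditions, not observing $Z$ costs nothing to first order. Wang et al. (2017) obtain oracle results of this kind in the additive model, using negative controls or sparsity. The proof also shows that $\hat\sigma^2$ and the upper left block of $\hat M^{-1}$ are consistent for $\sigma^2$ and $\Omega$. Part (ii) therefore yields confidence intervals.

For the lower bounds, fix a bounded $X$ satisfying Assumption 1 and a sufficiently large $L$. Let $\kappa\ge4$ and $m\ge r$. Consider all models that satisfy Assumption 2, with $\Sigma_E=\sigma^2I_m$ and with $G$ and $E/\sigma$ both $L$-sub-Gaussian, so that $d=K$. Their minimax error is
$$\mathfrak M=\inf\Big\{t:\ \inf_{\tilde A}\ \sup\ \mathbb P\big(\tfrac1m\|\tilde A-A\|_F^2>t\big)\le\tfrac1{10}\Big\}.$$

**Theorem 3.** *(i) If $K\ge2$ and $\rho\le c$, then $\mathfrak M\asymp\mathcal R$.*

*(ii) If $\kappa\le L$ and $1\le K\le cn$, then for every $\lambda>0$,*
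$$\mathfrak M\asymp\frac{\sigma^2}n+\min\Big\{\frac\lambda m,\ \frac{\sigma^4}{n\lambda}\Big\}.$$

In (ii) the rate is attained by $\hat A$ when $\lambda\ge C\delta$, and by ordinary least squares otherwise. If $m\gtrsim n$, it is parametric at every confounding strength. If $m\ll n$, the hardest case is $\lambda\asymp\sigma^2\sqrt{m/n}$, where the error is of order $\sigma^2/\sqrt{mn}$.

## 4 Extension to Unknown Noise Covariance

We now let $\Sigma_E$ be unknown, so that $\sigma$ is only the scale in Assumption 3. Step 4 of Algorithm 1 needs no change. In Step 2 we must estimate $\hat U^\top\Sigma_E\hat U$.

Put $\Pi_K=\Pi\otimes I_K$. Since $\Pi_KF=0$, the vector $\Pi_K\hat F$ is nearly pure noise. We can therefore estimate the noise covariance by inverting the map
$$\mathcal T(N)=\hat{\mathbb E}[\Pi_KN\Pi_K]$$
on symmetric matrices. This is possible when $p\ge2$ or $K=1$. As in HeteroPCA (Zhang et al., 2022), we alternate between estimating the signal and the noise.

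**Algorithm 2 (general noise).** Follow Algorithm 1, but choose $N$ as follows. Start from $N=0$. If $p\ge2$ or $K=1$, repeat the following $\lceil\log_2n\rceil$ times: run Step 3, let $\hat W_2$ be the last $r$ columns of $\hat W$, and set
$$N\leftarrow\hat W_2^{-1}\,\mathcal T^{-1}\big(\hat{\mathbb E}[\Pi_K\hat F\hat F^\top\Pi_K]\big)\,\hat W_2^{-\top}.$$

**Theorem 4.** *Let Assumptions 1–3 hold with $\rho+\|\Sigma_E\|/\lambda\le c$, and let $\hat A$ be given by Algorithm 2.*

*(i) If $p\ge2$ or $K=1$, the conclusions of Theorem 1 hold. Theorem 2 also holds without the condition $\Sigma_E=\sigma^2I_m$, provided that $\operatorname{Var}(E_\ell)\ge\sigma^2/L$ in its part (ii).*

*(ii) If $p=1$ and $K\ge2$, then with probability at least $1-\alpha$,*
$$\frac1m\|\hat A-A\|_F^2\le C\Big(\mathcal R+\frac{\kappa\|\Sigma_E\|^2}{m\lambda}\Big).$$
*Conversely, if $\sigma^2\le\lambda$, there are two models with the same law of $(X,Y)$ and with $\|A-A'\|_F^2=\sigma^4/(324\lambda)$. Both are Gaussian given $X$, with $\kappa=4$ and $\sigma^2I/4\preceq\Sigma_E\preceq\sigma^2I$.*

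For general noise, Jiang and Ning assume that $B$ is incoherent. Their bound adds $\bar\eta/m^2$ to (2), where $\bar\eta$ is the sum of the squared off-diagonal entries of $\Sigma_E$. Part (i) removes the incoherence condition and both bias terms. Under Assumption 3(a) it permits $\|\Sigma_E\|$ to be as large as $c\sigma^2m$.

Part (ii) shows that the restriction to $p\ge2$ or $K=1$ cannot be dropped. For $p=1$, bounded $K\ge2$, bounded $\kappa$ and $\|\Sigma_E\|$, and $\lambda\asymp m$, the optimal rate is $1/n+1/m^2$.

## A Proof of Theorem 1

It suffices to treat one of the two estimates averaged in Step 5. Put $\tau^2=\sigma^2m$ in case (a) and $\tau^2=\sigma^2$ in case (b), and let
$$\epsilon=\Big(\frac\tau{\sqrt\lambda}+\frac{\tau^2}\lambda\Big)\sqrt{\frac dn}.$$
In both cases $\epsilon\le C\rho$.

We use Lemmas 1 and 2, stated after the proof. Apply Lemma 2 to the first half with $w=1$. Then condition on the first half and apply it to the second, with $U=\hat U$ and with $w$ ranging over $1$, the entries of $\Pi$, and products of two entries. By a union bound, all its conclusions hold with probability at least $1-\alpha/2$. The rest of the argument is deterministic on this event.

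For small $\rho$, Lemma 1 and (8) give three facts:

- The sample second moment of $G$ on each half has eigenvalues in $[c,C]$.
- $\bar\Pi\succeq cI$.
- The matrix $Q_0=\hat{\mathbb E}[\Pi\otimes GG^\top]$ vanishes on $\mathcal V$ and is at least $cI$ on $\mathcal V^\perp$.

**Step 1: dimension reduction.** Let $\hat{\mathbb E}_1$ be the average over the first half. Put $\hat\Sigma=\hat{\mathbb E}_1GG^\top$ and $\Psi=\hat\Sigma^{-1}\hat{\mathbb E}_1GE^\top$. By (9), $\|\Psi\|^2\le C\sigma^2m/n\le C\delta$.

Let $\tilde D$ be $D$ plus the last $r$ rows of $\Psi$. Let $\Phi\succeq cI$ be the Schur complement of the $X$ block in $\hat\Sigma$. Since $E-\Psi^\top G$ is empirically orthogonal to $G$, the second moment matrix of the residuals is
$$\tilde D^\top\Phi\tilde D+\hat{\mathbb E}_1EE^\top-\Psi^\top\hat\Sigma\Psi=\tilde D^\top\Phi\tilde D+\Sigma_E+O(\delta).$$
The first term has rank $r$ and smallest nonzero eigenvalue $\mu\ge c\lambda$. The term $\Sigma_E=\sigma^2I$ does not affect eigenvectors.

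By Davis and Kahan (1970), a perturbation of norm $t\le\mu/4$ moves the projector on the top $r$ eigenvectors by at most $2t/\mu$. Hence, for unit $x$,
$$|\hat U^\top D^\top x|\ge(1-C\delta/\lambda)(\sqrt\lambda-\|\Psi\|)-\|\Psi\|\ge\sqrt\lambda/2 .$$
Thus $H=\hat U^\top D^\top$ satisfies $\|H^{-1}\|\le2/\sqrt\lambda$.

Put $\zeta=\hat U^\top E$ and $\xi=H^{-1}\zeta$. Let $\Sigma_\xi$ be the covariance of $\xi$, where expectations are conditional on the first half. Then
$$T=\mathcal L\,\{G+(0;\xi)\},\qquad\mathcal L=\begin{pmatrix}I_p&0\\ \hat U^\top A^\top&H\end{pmatrix}.$$
By (9) and (10),
$$\|\hat{\mathbb E}[wG\xi^\top]\|+\|\hat{\mathbb E}[w(\xi\xi^\top-\Sigma_\xi)]\|\le C\epsilon,\qquad\|\hat{\mathbb E}[w(\xi E^\top-\mathbb E\xi E^\top)]\|\le\frac{C\delta}{\sqrt\lambda}.\tag{3}$$

**Step 2: the noise level.** Take $v\in\mathbb R^{(p+1)\times s}$. Let $a$ be its last $r$ columns, and let $v'$ be the projection of $v\mathcal L$ onto $\mathcal V^\perp$. Then $\Pi vT=\Pi v'G+\Pi a\zeta$. The quadratic form of $Q(tI)$ at $v$ is therefore
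$$\hat{\mathbb E}|\Pi v'G|^2+2\hat{\mathbb E}\langle\Pi v'G,a\zeta\rangle+\hat{\mathbb E}|\Pi a\zeta|^2-t\operatorname{tr}(a^\top\bar\Pi a).$$
By (10), the sum of the first two terms is at least
$$c\|v'\|_F^2-C\tau\sqrt{d/n}\,\|v'\|_F\|a\|_F\ge-C\tau^2(d/n)\|a\|_F^2.$$
Again by (10), the sum of the last two is
$$(\sigma^2-t)\operatorname{tr}(a^\top\bar\Pi a)+O(\tau^2\sqrt{d/n})\|a\|_F^2.$$
Since $\bar\Pi\succeq cI$, it follows that $Q(tI)\succeq0$ for $t\le\sigma^2-C\tau^2\sqrt{d/n}$.

Next take $v=v^{(1)}\mathcal L^{-1}$. Then $v'=0$ and $a\ne0$, so the form is negative for $t>\sigma^2+C\tau^2\sqrt{d/n}$. Hence $|\hat\sigma^2-\sigma^2|\le C\tau^2\sqrt{d/n}$. With
$$\nu(N)=\|H^{-1}NH^{-\top}-\Sigma_\xi\|,$$
this gives $\nu(\hat\sigma^2I)\le C\epsilon$.

Steps 3 and 4 do not use homoscedasticity. They hold for any symmetric $N$, possibly data dependent, for which $\gamma=\nu(N)+\epsilon$ is below a small constant.

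**Step 3: the eigenproblem.** By (3), congruence with $I\otimes\mathcal L^{-1}$ turns $Q(N)$ and $S(N)$ into
$$Q^\circ=Q_0+O(\gamma),\qquad S^\circ=I\otimes\hat{\mathbb E}GG^\top+O(\gamma).$$
The eigenvectors become $V^\circ=(I\otimes\mathcal L^\top)V$. Normalize them by $V^{\circ\top}S^\circ V^\circ=I$, so that the singular values of $V^\circ$ lie in $[c,C]$.

We have $Q_0\succeq0$, and $Q_0$ vanishes on the $K$-dimensional space $\mathcal V$. By Courant–Fischer, the $K$ smallest generalized eigenvalues are $O(\gamma)$ in absolute value. The eigenvalue equation then gives $\|Q_0V^\circ\|\le C\gamma$. The lower bound for $Q_0$ on $\mathcal V^\perp$ yields $V^\circ=V_*R+O(\gamma)$ for some $K\times K$ matrix $R$. Since $V_*^\top V_*=(p+1)I$, we also have $\|R^{-1}\|\le C$.

Replacing $V$ by $VR^{-1}$ multiplies $\hat F$ by $I\otimes R^{-\top}$. This matrix commutes with $q\otimes I_K$. So the first $p$ rows of $\hat\Gamma$ and the upper left block of $\hat M^{-1}$ are unchanged. After this replacement, $\hat W\mathcal L=(0,I_r)+\Delta$ with $\|\Delta\|\le C\gamma$. Writing $J$ for the last $r$ columns of $\hat W\mathcal L$, we obtain
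$$\hat F=F+f,\qquad f=\Delta G+J\xi,\qquad\|\Delta\|+\|J-I\|\le C\gamma.\tag{4}$$

**Step 4: the regression.** Put $g=(q\otimes I_K)f$ and $\Gamma=(A;D)$. Then $\hat G=G+(0;f)$, $\check G=G+(0;g)$ and $Y=\Gamma^\top\hat G+E-D^\top f$. Whenever $\hat M$ is invertible,
$$\hat\Gamma-\Gamma=\hat M^{-1}\big\{\hat{\mathbb E}[\check GE^\top]-\hat{\mathbb E}[\check Gf^\top]D\big\}.\tag{5}$$

The matrix $q\otimes I_K$ is a sum of boundedly many terms $w\,M_w$. Here $w$ is $1$ or an entry of $\Pi$, and $M_w$ is common to all observations, with $\|M_w\|\le C$. Moreover $\hat{\mathbb E}q=0$. So in $\hat{\mathbb E}[(q\otimes I_K)J\xi\xi^\top]$ and $\hat{\mathbb E}[(q\otimes I_K)J\xi E^\top]$ we may center $\xi\xi^\top$ and $\xi E^\top$ at their expectations. Expanding by (4) and using (3), (8) and (9), we find
$$\|\hat{\mathbb E}Gf^\top\|+\|\hat{\mathbb E}gG^\top\|+\|\hat{\mathbb E}gf^\top\|\le C\gamma,\qquad\|\hat{\mathbb E}gE^\top\|\le C\gamma\sigma\sqrt{\frac mn}+\frac{C\delta}{\sqrt\lambda}.\tag{6}$$
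In particular $\hat M=\Sigma_G+O(\gamma+\sqrt{d/n})$ has a bounded inverse. Now (5) gives
$$\big\|\hat\Gamma-\Gamma-\Sigma_G^{-1}\hat{\mathbb E}GE^\top\big\|\le C\Big\{\Big(\gamma+\sqrt{\frac dn}\Big)\sigma\sqrt{\frac mn}+\frac\delta{\sqrt\lambda}+\gamma\sqrt{\kappa\lambda}\Big\}.\tag{7}$$

To conclude, recall that $\gamma\le C\epsilon$ by Step 2, and that $\|\Sigma_G^{-1}\hat{\mathbb E}GE^\top\|\le C\sigma\sqrt{m/n}$. In case (a), both $\delta^2/\lambda$ and $\epsilon^2\kappa\lambda$ are at most $C\sigma^2m/n$. In case (b),
$$\frac\delta{\sqrt\lambda}\le\sigma\sqrt{\frac mn}\Big(\frac\sigma{\sqrt\lambda}+\sqrt\rho\Big),\qquad\epsilon\sqrt{\kappa\lambda}=\sigma\sqrt{\frac{\kappa d}n}\Big(1+\frac\sigma{\sqrt\lambda}\Big).$$
In either case $\|\hat\Gamma-\Gamma\|^2\le Cm\mathcal R$. The squared Frobenius norm of the first $p$ rows is at most $p$ times this. ∎

**Lemma 1.** *Under Assumptions 1 and 2:*

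*(i) $\mathbb E\Pi\succeq cI$ and $cI\preceq\Sigma_G\preceq CI$.*

*(ii) $\mathbb E|\Pi vG|^2\ge c\|v\|_F^2$ for all $v\perp\mathcal V$.*

*(iii) $\mathbb E\|\Pi M\Pi\|_F^2\ge c\|M\|_F^2$ for all $M\in\mathbb R^{(p+1)\times(p+1)}$ if $p\ge2$, and for all symmetric $M$ if $p=1$.*

*Proof.* By Assumption 1, the support of $\tilde X$ spans $\mathbb R^{p+1}$. Hence $\mathbb E\tilde X\tilde X^\top\succ0$ and $\mathbb E\Pi\succ0$.

(i) The upper bound on $\Sigma_G$ follows from the fourth moment bound. For the lower bound write $u^\top G=b^\top X+\sum_kZ_ku_k^\top\tilde X$. Conditioning on $X$,
$$\mathbb E(u^\top G)^2\ge L^{-1}\sum_k\mathbb E(u_k^\top\tilde X)^2\ge c\sum_k|u_k|^2.$$
The triangle inequality then gives
$$c|b|\le\|b^\top X\|_{L^2}\le\|u^\top G\|_{L^2}+C\Big(\sum_k|u_k|^2\Big)^{1/2}\le C\|u^\top G\|_{L^2}.$$

(ii) Suppose $\Pi M\tilde X=0$ almost surely. Then every point of the support is an eigenvector of $M$, so $M$ is diagonalizable. If $M$ had two distinct eigenvalues, one eigenspace and the sum of the others would violate Assumption 1. So $M$ is a multiple of $I$. By compactness, $\mathbb E|\Pi M\tilde X|^2\ge c\|M\|_F^2$ whenever $M$ has zero trace or zero first column.

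Write $vG=bX+\sum_kZ_kM_k\tilde X$, so that $\|v\|_F^2=\|b\|_F^2+\sum_k\|M_k\|_F^2$. The condition $v\perp\mathcal V$ means that every $M_k$ has zero trace. Conditioning on $X$,
$$\mathbb E|\Pi vG|^2\ge L^{-1}\sum_k\mathbb E|\Pi M_k\tilde X|^2\ge c\sum_k\|M_k\|_F^2.$$
Since $bX=(0,b)\tilde X$, the triangle inequality gives $c\|b\|_F\le\|\Pi bX\|_{L^2}\le C\|\Pi vG\|_{L^2}$, as in (i).

(iii) It suffices to show that $M=0$ if $\Pi M\Pi=0$ on the support. For $p\ge2$, choose a basis $x_0,\dots,x_p$ from the support of $\tilde X$, with dual basis $y_0,\dots,y_p$. Given $j$ and $k$, pick $i\notin\{j,k\}$. Both $y_j$ and $y_k$ are orthogonal to $x_i$, so $y_j^\top My_k=0$.

For $p=1$ the support has at least three points. The quadratic form of $M$ then vanishes on three distinct lines of $\mathbb R^2$, so it is zero. ∎

**Lemma 2.** *Let Assumptions 2 and 3 hold with $d\le n$. Let $w=w(X)$ satisfy $|w|\le1$. Let $\zeta=U^\top E$, where $U\in\mathbb R^{m\times r}$ is fixed and has orthonormal columns. For an average $\hat{\mathbb E}$ over $n/2$ observations, with probability at least $1-\alpha$,*
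$$|\hat{\mathbb E}w-\mathbb Ew|+\|\hat{\mathbb E}[wGG^\top]-\mathbb E[wGG^\top]\|\le C\sqrt{d/n},\tag{8}$$
$$\|\hat{\mathbb E}[wGE^\top]\|\le C\sigma\sqrt{m/n},\qquad\|\hat{\mathbb E}[w(EE^\top-\Sigma_E)]\|\le C\delta,\tag{9}$$
$$\|\hat{\mathbb E}[wG\zeta^\top]\|\le C\tau\sqrt{d/n},\qquad\|\hat{\mathbb E}[w(\zeta\zeta^\top-\mathbb E\zeta\zeta^\top)]\|\le C\tau^2\sqrt{d/n}.\tag{10}$$

*Proof.* Each quantity is the norm of an average of i.i.d. centered terms. Since $\mathbb E|G|^4\le Ls^2$, Chebyshev's inequality in Frobenius norm gives (8) with $d=K^2$. In case (a) it also gives (9) and (10), because $s\le C$, $|\zeta|\le|E|$ and $\mathbb E|E|^4\le L\sigma^4m^2$.

For case (b) we use two standard facts (Vershynin, 2018, Sections 2.8 and 4.4):

- The norm of a $k_1\times k_2$ matrix is at most twice the maximum of its bilinear form over a fixed set of at most $9^{k_1+k_2}$ pairs of unit vectors.
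- An average of $n/2$ independent centered variables with $\psi_1$ norm at most one exceeds $C(\sqrt{t/n}+t/n)$ in absolute value with probability at most $2e^{-t}$.

Taking $t=Cm$ or $t=CK$ proves the second bounds in (9) and (10). It also proves (8) with $d=K$ when $G$ is sub-Gaussian.

For the remaining bounds, condition on all $G_i$. For unit $u$ and $u'$, the variable $u^\top\hat{\mathbb E}[wGE^\top]u'$ has squared $\psi_2$ norm at most $C\sigma^2\|\hat{\mathbb E}GG^\top\|/n$. By (8) with $w=1$, we may assume that $\|\hat{\mathbb E}GG^\top\|\le C$. A union bound over the pairs then gives $C\sigma\sqrt{(s+m)/n}$, and $s\le2m$. The same argument applies to $\zeta$, with $r$ in place of $m$. ∎

## B Proof of Theorem 2

(i) By the estimates following (7), the right side of (7) is $o(\sigma\sqrt{m/n})$. Average over the two halves. Then $\hat A-A$ equals the first $p$ rows of $\Sigma_G^{-1}n^{-1}\sum_iG_iE_i^\top$, up to $o_p(\sigma\sqrt{m/n})$. By (8) and (9), the same is true of $\hat A^{\rm or}-A$.

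(ii) Here $\gamma=O_p(\sigma/\sqrt{n\lambda})$. Since $K$ is bounded, Chebyshev's inequality gives
$$\hat{\mathbb E}[wGE_\ell]=O_p(\sigma/\sqrt n),\qquad\hat{\mathbb E}[w(\zeta E_\ell-\mathbb E\zeta E_\ell)]=O_p(\sigma^2/\sqrt n).$$
Arguing as for (6),
$$\hat{\mathbb E}[gE_\ell]=O_p\big(\gamma\sigma/\sqrt n+\sigma^2/\sqrt{n\lambda}\big),\qquad\hat{\mathbb E}[\check Gf^\top]De_\ell=O_p(\gamma|De_\ell|).$$
Both are $o_p(\sigma/\sqrt n)$. By (5), $\sqrt n(\hat A-A)e_\ell$ equals the first $p$ coordinates of $n^{-1/2}\sum_i\Sigma_G^{-1}G_iE_{i\ell}$, up to $o_p(\sigma)$.

After division by $\operatorname{Var}(E_\ell)^{1/2}$, these summands have covariance $\Omega$ and bounded fourth moments. The eigenvalues of $\Omega$ lie in $[c,C]$, so Lyapunov's theorem applies. ∎

## C Proof of Theorem 3

**Lower bounds.** We use Assouad's argument (Tsybakov, 2009, Section 2.7). Consider models indexed by $\omega\in\{0,1\}^k$, in which the first row of $A$ is $a_0+h\sum_i\omega_iu_i$ with orthonormal $u_i$. Suppose that the samples from neighboring models have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$.

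Round any estimator to the nearest vertex. Under the uniform prior, the expected number of wrong coordinates is at least $k/4$. So at least $k/8$ coordinates are wrong with probability at least $1/7$. Each contributes at least $h^2/4$ to the loss, and therefore $m\mathfrak M\ge kh^2/32$.

Take $E\sim N(0,\sigma^2I)$ and $Z=X_1\beta+Z_0$, where $|\beta|\le2$ and $Z_0\sim N(0,I_K)$ is independent of $X$. Let $A$ have first row $a^\top$ and all other rows zero. With $B(x)=B+\sum_jx_jC_j$,
$$Y\mid X=x\ \sim\ N\big(x_1\{a+B(x)^\top\beta\},\ \sigma^2I+B(x)^\top B(x)\big).$$
The divergence between two normal laws with covariances at least $\sigma^2I$ is at most
$$\frac{|\mu-\mu'|^2}{2\sigma^2}+\frac{\|\Sigma-\Sigma'\|_F^2}{2\sigma^4}.$$

Start from $D_0=\frac32\sqrt\lambda\,(I_r,0)$. Write $\mathbf b_i$ and $\mathbf c_{ji}$ for the rows of its blocks $B$ and $C_j$. We use four families. In the last three we set $a=-B^\top\beta$.

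1. Let $\beta=0$ and $a=t\omega$, with $k=m$ and $t^2=c\sigma^2/n$. Neighboring means differ by $O(t)$. This gives $m\mathfrak M\gtrsim\sigma^2m/n$.

2. Let $\beta=e_1$ and replace $\mathbf b_1$ by $\mathbf b_1+t\omega$, with $k=m$ and $t^2=c\min\{\lambda/m,\sigma^4/(n\lambda)\}$. The mean does not depend on $\omega$. Neighboring covariances differ by $O(t\sqrt\lambda)$ in Frobenius norm. This gives $m\mathfrak M\gtrsim\min\{\lambda,\sigma^4m/(n\lambda)\}$.

3. Rescale all $\mathbf b_i$ to length $\sqrt{\kappa\lambda}$. Let $\beta=t\omega$, with $k=K$ and $t^2=c\min\{1/K,\sigma^2/(n\lambda)\}$. The covariance does not depend on $\omega$, neighboring means differ by $O(t\sqrt\lambda)$, and $h^2=t^2\kappa\lambda$. This gives $m\mathfrak M\gtrsim\kappa\min\{\lambda,\sigma^2K/n\}$.

4. For $K\ge2$, rescale only $\mathbf b_2,\dots,\mathbf b_K$ to length $\sqrt{\kappa\lambda}$. Let $\beta=(1;t\omega)$, with $\omega=(\omega_2,\dots,\omega_K)$ and $t^2=c\min\{1/K,\sigma^4/(n\lambda^2)\}$. Replace each $\mathbf c_{j1}$ by $\mathbf c_{j1}-t\sum_{i\ge2}\omega_i\mathbf c_{ji}$. Then $C_j^\top\beta$, and hence the mean, does not depend on $\omega$. Only the first row of $B(x)$ varies, and its length is $O(\sqrt\lambda)$. So neighboring covariances differ by $O(t\lambda)$ in Frobenius norm. Since $h^2=t^2\kappa\lambda$, this gives $m\mathfrak M\gtrsim\kappa\min\{\lambda,\sigma^4K/(n\lambda)\}$.

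For small $c$, the divergence condition holds in each family. The perturbation of $D_0$ in family 2, and of each block $C_j$ in family 4, has norm at most $\sqrt\lambda/2$. In family 4 the blocks also keep disjoint supports. So the singular values of $D$ always lie in $[\sqrt\lambda,\sqrt{\kappa\lambda}]$, and all these models belong to the class for large $L$.

Families 1 and 2 give the lower bound in (ii). If $\rho\le1$, then $\sigma^2m/n\le\lambda$ and $\sigma^4m/n\le\lambda^2$. Since $K\le m$, the minimum in each of the last three bounds equals its second entry. The four bounds then add up to $m\mathcal R$, which proves the lower bound in (i).

**Upper bounds.** Part (i) follows from Theorem 1. For (ii), note that $\rho\le2\delta/\lambda+\sqrt{K/n}$. If $\lambda\ge C\delta$, Theorem 1 gives $\mathfrak M\lesssim\sigma^2/n+\sigma^4/(n\lambda)$, and in this range $\sigma^4/(n\lambda)\le\lambda/m$.

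If $\lambda<C\delta$, use least squares of $Y$ on $X$. Its error is
$$\Big(\sum_iX_iX_i^\top\Big)^{-1}\sum_iX_i(F_i^\top D+E_i^\top),$$
where $i$ indexes observations. By (8) and (9), $\mathfrak M\lesssim\sigma^2/n+\lambda/m$. If $m\ge n$, then $\lambda/m\lesssim\sigma^2/n$. If $m<n$, then $\lambda^2\lesssim\sigma^4m/n$, that is, $\lambda/m\lesssim\sigma^4/(n\lambda)$. ∎

## D Proof of Theorem 4

Step 1 of Appendix A remains valid if we count $\Sigma_E$ as part of the perturbation, since $\|\Sigma_E\|\le c\lambda$. Steps 3 and 4 hold as stated. It remains to bound $\nu(N)$. Initially
$$\nu(0)=\|\Sigma_\xi\|\le4\|\Sigma_E\|/\lambda .$$

(i) Write an $r\times r$ matrix as a $(p+1)\times(p+1)$ array of $K\times K$ blocks. The map $\mathcal T$ forms scalar linear combinations of these blocks, with coefficient matrix $\hat{\mathbb E}[\Pi\otimes\Pi]$. The quadratic form of this coefficient matrix at $M$ is $\hat{\mathbb E}\|\Pi M\Pi\|_F^2$.

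By Lemma 1(iii) and (8), the coefficient matrix has a bounded inverse if $p\ge2$. If $p=K=1$, the same holds on symmetric matrices. The number of blocks is fixed, so in both cases $\|\mathcal T^{-1}(N)\|\le C\|N\|$ for symmetric $N$.

The update is unchanged when $V$ is replaced by $VR^{-1}$, because $\mathcal T$ commutes with congruence by $I\otimes R^{-\top}$. We may therefore use (4), in which $J=\hat W_2H$. Since $\Pi_K\hat F=\Pi_K(\Delta G+J\xi)$, the bounds (3) and (8) give
$$\hat{\mathbb E}[\Pi_K\hat F\hat F^\top\Pi_K]=\mathcal T(J\Sigma_\xi J^\top)+O(\|\Delta\|^2+\epsilon).$$
The updated matrix $N'$ thus satisfies
$$H^{-1}N'H^{-\top}=\Sigma_\xi+O(\|\Delta\|^2+\epsilon).$$

Let $\nu_t$ be the value of $\nu(N)$ after $t$ updates. We have shown that $\nu_{t+1}\le C'(\nu_t^2+\epsilon)$, as long as $\nu_t$ is below a small constant. For small $c$, induction shows that $\nu_t$ stays below both that constant and $1/(2C')$. Hence $\nu_{t+1}\le\nu_t/2+C'\epsilon$.

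After $\lceil\log_2n\rceil$ updates,
$$\nu(N)\le\nu_0/n+2C'\epsilon\le C\epsilon,$$
where we used $\|\Sigma_E\|\le C\tau^2$. Thus $\gamma\le C\epsilon$, and the rest of Appendices A and B applies.

(ii) Here $N=0$, so $\gamma\le4\|\Sigma_E\|/\lambda+\epsilon$. Substituting this in (7) gives the upper bound.

For the converse, take $Z=Xe_1+Z_0$ and $D=D_0$ as in Appendix C, with Gaussian noise of covariance $\Sigma_E=\sigma^2I/2$. Let $t=\sigma^2/(27\lambda)$ and $\Xi=t(e_1e_2^\top-e_2e_1^\top)\in\mathbb R^{K\times K}$. Define a second model with the same $C_1$ and with
$$B'=B+\Xi C_1,\qquad A'=A-e_1^\top\Xi C_1,\qquad\Sigma_E'=\Sigma_E+B^\top B-B'^\top B'.$$
The two conditional means of $Y$ given $X$ agree. Since $\Xi$ is skew-symmetric,
$$B'^\top C_1+C_1^\top B'=B^\top C_1+C_1^\top B,$$
so the conditional covariances agree as well.

We have $\|\Sigma_E'-\Sigma_E\|\le\frac94\lambda(2t+t^2)\le\sigma^2/4$ and $\|\Xi C_1\|\le\sqrt\lambda/2$. Both models therefore satisfy the stated constraints. Finally,
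$$\|A-A'\|_F^2=\tfrac94\lambda t^2=\frac{\sigma^4}{324\lambda}.\qquad∎$$
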